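# Wide neural networks: How much of the initial function is needed to determine its training?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinitely wide neural network evolves autonomously in function space: its initial outputs determine its outputs at all later times. At width $n$ this holds only up to an error of order $n^{-1/2}$. We ask whether the error can be reduced by looking more closely at the initial function and using a better evolution law. For networks with one hidden layer we prove the following.

- The values of the network at any $k$ points explain only a fraction $O(k/n)$ of the variance of its neural tangent kernel (NTK), if the activation is bounded and the output weights have zero third moment. This follows from a sharp independence theorem for randomly weighted sums of arbitrary random vectors.
- Under the same moment condition, the infinite width flow is asymptotically the best predictor of the trained network among all measurable functions of $o(n)$ initial values. This includes the constant in front of $n^{-1/2}$.
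- For the activation $\tanh$ these results are sharp. Training defines an exact vector field on $3n+2$ generic values, and none on $3n$. If the whole function is observed with noise of size $\delta$, the error can be made $o(n^{-1/2})$ when $\log(1/\delta)\gg n$, and nothing is gained when $\log(1/\delta)\ll n$.

## 1. Introduction

### 1.1. Context

Gradient descent acts on the parameters of a network, but what one observes is the function they encode. At infinite width the distinction disappears, because the function solves a closed linear equation driven by the NTK [JGH].

Carvalho, Costa, Mourão and Oliveira [CCMO] develop this picture at finite width. They interpret the NTK as the pushforward of the inverse Euclidean metric from parameters to functions. They construct this pushforward only along individual trajectories, and point out that non-injectivity obstructs a global definition of either the metric or the training vector field [CCMO, §3.2, §4.1]. They therefore work with a diagram of the form

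$$
\begin{array}{ccc}
\theta(0) & \xrightarrow{\ \text{training}\ } & \theta(t)\\[2pt]
\downarrow & & \downarrow\\[2pt]
\big(f_0(x_1),\dots,f_0(x_k)\big) & \xrightarrow{\quad\Psi\quad} & \big(f_t(z_1),\dots,f_t(z_m)\big),
\end{array}
\tag{1.1}
$$

where $f_t$ is the network at time $t$. With $x=z$ and $\Psi$ equal to the infinite width flow $\Phi^\infty_t$, they show that it commutes up to $n^{-1/2}$ and a logarithmic factor.

### 1.2. Summary

We treat the bottom arrow of (1.1) as the unknown. *Which map $\Psi$ comes closest to making the diagram commute, and how does the answer depend on the number of values it reads and on their precision?*

There is a reason to expect a gain from large $k$. The defect of the diagram comes from the random fluctuation of the NTK, and the same neurons produce both this fluctuation and the function $f_0$. Indeed, a generic $\tanh$ network can be reconstructed from its function. We show that the gain nevertheless appears only once the number of values, or the number of digits, is comparable to the width.

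### 1.3. Main results

As in [CCMO], the networks are

$$
f_\theta(x)=\frac1{\sqrt n}\sum_{j=1}^n\big(a_j\,\sigma(w_jx+b_j)+c_j\big),\qquad x\in I,
\tag{1.2}
$$

where $I$ is a compact interval and the neurons are initialized independently with a common law. The output weights $a_j$ may have any centered log-concave density, for example a Gaussian or a uniform one. The full hypotheses are in Section 2.1. In this introduction we also assume $\mathbb E[a_j^3]=0$.

#### 1.3.1. Initialization

The natural substitute for the missing pushforward is the conditional expectation of the NTK given the outputs. The NTK fluctuates at order $n^{-1/2}$, and our first result says that its conditional expectation fluctuates much less.

**Theorem A** (Corollary 1). *Let $\sigma$ be bounded and fix $z,z'\in I$. There is a constant $C$ such that, for all $n\ge2$, all $k$ and all points $x_1,\dots,x_k$,*

$$
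\Big\|\,\mathbb E\big[\mathrm{NTK}^{(n)}_{zz'}\,\big|\,f_0(x_1),\dots,f_0(x_k)\big]-\mathrm{NTK}^\infty_{zz'}\Big\|_{L^2}\le C\,\frac{\sqrt k}{n}.
$$

The values are known exactly, and the constant does not depend on the position of the points.

#### 1.3.2. Training

Fix a training set and a finite list $z$ of points containing the training inputs. The network is trained by gradient flow on the quadratic loss.

**Theorem B** (Simplified version of Theorem 2). *Let $k=o(n)$, let $x\in I^k$ be arbitrary, and let $\Psi_n$ be arbitrary Borel maps. Then for every $t\in(0,\infty]$ and $\rho>0$,*

$$
\limsup_{n\to\infty}\mathbb P\Big(|f_t(z)-\Psi_n(f_0(x))|\le\tfrac{\rho}{\sqrt n}\Big)\le\lim_{n\to\infty}\mathbb P\Big(|f_t(z)-\Phi_t^\infty(f_0(z))|\le\tfrac{\rho}{\sqrt n}\Big).
$$

The maps $\Psi_n$ may depend on $t$, the data and the law of the initialization. The last result shows where this optimality ends.

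**Theorem C** (Simplified version of Theorems 3 and 4). *Let $\sigma=\tanh$, and let all parameters be independent with bounded densities.*

1. *Complete the training inputs to a list of $k$ points by adding generic ones. If $k\ge3n+2$, the outputs at these points evolve almost surely by a Borel vector field on $\mathbb R^k$. If $k\le 3n$, there is no such vector field.*
2. *Suppose all of $f_0$ is observed, with additive Brownian noise of amplitude $\delta_n$. If $\log(1/\delta_n)=o(n)$, the conclusion of Theorem B holds. If $\log(1/\delta_n)/n\to\infty$, some predictor has error $o(n^{-1/2})$ in probability.*

We do not decide the single case $k=3n+1$, nor find the optimal constant when $k$ or $\log(1/\delta_n)$ is proportional to $n$. Throughout, the points $x_i$ are chosen before the network is drawn.

### 1.4. Related works

Besides [CCMO], the distance from a trained network to its infinite width limit is bounded in [MAT] for shallow networks and in [Mo] for general architectures, at rate $\sqrt{\log n/n}$. These works estimate the error of one given evolution law. To our knowledge, lower bounds valid for all evolution laws in function space have not been considered.

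The finite width expansions of [DG, HY, RYH] close the equations of motion by adding the NTK and higher kernels to the state. Proposition 1 below is a first order statement of this type. Theorem B shows that $o(n)$ further outputs cannot replace these additional variables.

For a fixed number of inputs, the weak correlation between outputs and NTK is computed in [RYH]. Sharp Gaussian and Edgeworth approximations of the outputs are given in [FHMNP, Ce]. Our independence theorem does not pass through a Gaussian approximation of the outputs, and it remains valid where such an approximation fails (Example 1).

The closest question we know is that of Marcotte, Peyré and Gribonval [MPG]. They ask when gradient flow induces an intrinsic flow on a lifted variable, for linear and ReLU networks. Their question is exact and deterministic, and their metric may depend on the initial parameters. Here that dependence is precisely what is forbidden.

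The identifiability of $\tanh$ networks is due to Sussmann [Su] and Fefferman [Fe], who introduced the analysis of poles; see also [VB]. Recent work treats the rank and inverse stability of the parametrization [GT1, BGMP], and worst case obstructions to learning with finite precision [GT2]. We claim no novelty for Lemma 2. Theorem 3(i) combines that lemma with a dimension count of the kind used in [So, BGS]. The main new results are Theorems 1, 2 and 4.

The proof of Theorem 1 borrows three devices: the Stein–Tikhomirov equation for characteristic functions [Ti], the extraction of a smooth component from a density [BC], and the exchangeability bound for leverage scores [CLM+]. The step from independence to optimality is the one familiar from Hájek's convolution theorem [Ha].

## 2. The NTK as seen from the outputs at initialization

### 2.1. The networks and their kernels

Write $\theta_j=(a_j,\omega_j,c_j)$ with $\omega_j=(w_j,b_j)$. We assume the following.

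- **(H1)** $\sigma\in C^3(\mathbb R)$, and $\sigma',\sigma'',\sigma'''$ are bounded.
- **(H2)** At initialization the $\theta_j$ are independent copies of $(a,\omega,c)$, which has finite moments of all orders. The variables $a,\omega,c$ are independent, $\mathbb Ea=\mathbb Ec=0$, and $a$ has a log-concave density $\gamma$.

The NTK of (1.2) is $\mathrm{NTK}^{(n)}_{xx'}=\frac1n\sum_j\kappa_{xx'}(\theta_j)$, where $\kappa=\alpha(\omega)+a^2\beta(\omega)$ and

$$
\alpha_{xx'}=1+\sigma(wx+b)\,\sigma(wx'+b),\qquad \beta_{xx'}=(1+xx')\,\sigma'(wx+b)\,\sigma'(wx'+b).
$$

Its limit is $\mathrm{NTK}^\infty=\mathbb E\kappa$.

Fix a training set $\{(X_l,Y_l)\}_{l=1}^N$ and distinct points $z_1,\dots,z_m\in I$ with $z_l=X_l$ for $l\le N$. From now on $\kappa,\alpha,\beta$ denote the $m\times N$ matrices of values at the pairs $(z_i,X_l)$. A subscript $X$ selects the first $N$ rows. We put $K_n=\frac1n\sum_j\kappa(\theta_j(0))$ and $K=\mathbb E\kappa$, and assume:

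- **(H3)** The smallest eigenvalue $\lambda$ of $K_X$ is positive.

Let $\nu=\mathbb E[a^3]/\mathbb E[a^2]$ and $\psi=\alpha+(a^2-\nu a)\beta-K$. Then $\mathbb E\psi=0$ and $\mathbb E[a\psi\mid\omega]=0$, and

$$
K_n=K+\frac{G_n+H_n}{\sqrt n},\qquad G_n=\frac1{\sqrt n}\sum_j\psi(\theta_j),\qquad H_n=\frac\nu{\sqrt n}\sum_ja_j\beta(\omega_j).
\tag{2.1}
$$

In the setting of the introduction, $\nu=0$ and $H_n=0$.

### 2.2. Quantitative independence

The following theorem, proved in Appendix A, does not refer to neural networks.

**Theorem 1.** *Let $a$ be as in (H2), and let $\omega$ be independent of $a$, with values in any measurable space. Let $\varphi=A(\omega)+(a^2-\nu a)B(\omega)$ be real valued, with mean zero and variance $s^2$. Suppose that $\|A\|_{L^6}\le\Lambda$ and $|B|\le\Lambda$. Let $v$ be any measurable function of $\omega$ with values in $\mathbb R^k$. For $n\ge2$ independent copies $(a_j,\omega_j)$, set*

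$$
S=\sum_{j=1}^na_j\,v(\omega_j),\qquad T=\frac1{\sqrt n}\sum_{j=1}^n\varphi(a_j,\omega_j).
$$

*Put $\varepsilon=(k/n)^{1/2}$ if $|A|\le\Lambda$, and $\varepsilon=(k/n)^{1/4}$ otherwise. There is a constant $C$, depending only on $\gamma$ and $\Lambda$, such that for all $u\in\mathbb R$*

$$
\big\|\mathbb E[T\mid S]\big\|_{L^2}\le C\varepsilon,\qquad \big\|\mathbb E[e^{iuT}\mid S]-e^{-u^2s^2/2}\big\|_{L^2}\le C|u|(1+u^2)\,\varepsilon .
\tag{2.2}
$$

No moment or nondegeneracy assumption is made on $v$.

**Example 1.** Let $a$ be standard Gaussian, let $v(\omega)$ be uniformly distributed on the standard basis of $\mathbb R^k$, and let $\varphi=a^2-1$. Then $\mathrm{Cov}(T,|S|^2)=2\sqrt n$ and $\mathrm{Var}\,|S|^2=2n+2n(n-1)/k$. By Cauchy–Schwarz,

$$
\big\|\mathbb E[T\mid S]\big\|_{L^2}^2\ge\frac{2k}{k+n-1}.
$$

So the rate $(k/n)^{1/2}$ is sharp for all $k\le n$. For $k\sim n/\sqrt{\log n}$, some coordinate of $S$ vanishes with probability tending to one. Thus $T$ can be asymptotically independent of $S$ even when $S$ is asymptotically singular to the Gaussian with the same covariance.

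### 2.3. The averaged pushforward of the metric

**Corollary 1.** *If $\nu=0$ and $\sigma$ is bounded, the inequality of Theorem A holds.*

*Proof.* Apply Theorem 1 with $v(\omega)=(\sigma(wx_i+b))_{i\le k}$ and $\varphi=\kappa_{zz'}-\mathbb E\kappa_{zz'}$. The vector $f_0(x)$ is a function of $S$ and of the $c_j$, and the $c_j$ are independent of $(S,T)$. Hence $\|\mathbb E[T\mid f_0(x)]\|_{L^2}\le\|\mathbb E[T\mid S]\|_{L^2}$. Divide by $\sqrt n$. ∎

**Remark 1.** This proof uses neither the dimension of the input nor the smoothness of $\sigma$. For any Lipschitz activation, including ReLU, it gives the bound $Cn^{-1/2}(k/n)^{1/4}$.

## 3. The best description of training in function space

### 3.1. Evolution of the outputs to first order

Let $\theta(t)$ be the gradient flow of $\frac12\sum_l(f_\theta(X_l)-Y_l)^2$. Write $f_t=f_{\theta(t)}$ and $r(t)=f_t(X)-Y$, with $r_0=r(0)$. We let $f_\infty=\lim_{t\to\infty}f_t$ when the limit exists, and $f_\infty=0$ otherwise.

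For an $m\times N$ matrix $M$ close to $K$ and $t\in[0,\infty]$, the flow with frozen kernel $M$ is

$$
\Phi_t[M](y)=y-M\Big(\int_0^te^{-sM_X}ds\Big)(y_X-Y),\qquad y\in\mathbb R^m.
$$

The infinite width flow is $\Phi^\infty_t=\Phi_t[K]$. Let $L_t$ be the derivative at $K$ of the smooth map $M\mapsto-M\int_0^te^{-sM_X}ds$. The symbols $O_P$ and $o_P$ refer to boundedness and convergence in probability.

**Proposition 1.** *For each $t\in[0,\infty]$ there is a deterministic quadratic map $\mathcal B_t:\mathbb R^N\to\mathbb R^m$, equal to zero if $\nu=0$, such that*

$$
f_t(z)=\Phi_t[K_n](f_0(z))+n^{-1/2}\mathcal B_t(r_0)+O_P(n^{-1}).
\tag{3.1}
$$

The proof is in Appendix B. By (2.1) and Taylor's formula, it follows that

$$
\sqrt n\,\big(f_t(z)-\Phi^\infty_t(f_0(z))\big)=L_t(G_n)r_0+L_t(H_n)r_0+\mathcal B_t(r_0)+o_P(1).
\tag{3.2}
$$

### 3.2. Optimality of the infinite width flow

The variables $G_n$ and $r_0$ are uncorrelated. By the central limit theorem they converge jointly in law to independent Gaussians $G$ and $r$, with $G$ centered. Define

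$$
Z_t=L_t(G)\,r .
$$

**Theorem 2.** *Assume (H1)–(H3), and fix $t\in(0,\infty]$ and $\rho>0$. Let $k=k_n=o(n)$, let $x=x^{(n)}\in I^k$, and let $\Psi_n:\mathbb R^k\to\mathbb R^m$ be Borel. Then $\hat y_n=\Psi_n(f_0(x))$ satisfies*

$$
\limsup_{n\to\infty}\ \mathbb P\big(\sqrt n\,|f_t(z)-\hat y_n|\le\rho\big)\le\mathbb P\big(|Z_t|\le\rho\big).
\tag{3.3}
$$

*If $\nu=0$ and $\hat y_n=\Phi^\infty_t(f_0(z))$, the probabilities on the left converge to the right hand side.*

We isolate the step that will be used again in Section 4.

**Lemma 1.** *Let $\mathcal A_n$ be $\sigma$-algebras for which $f_0(z)$ and $H_n$ are measurable. Suppose that for every $m\times N$ matrix $U$,*

$$
\mathbb E\big[e^{i\langle U,G_n\rangle}\mid\mathcal A_n\big]\to\mathbb E\,e^{i\langle U,G\rangle}\quad\text{in probability.}
\tag{3.4}
$$

*Then (3.3) holds for all $\mathcal A_n$-measurable $\hat y_n$.*

*Proof.* By (3.2), we have $\sqrt n(f_t(z)-\hat y_n)=L_t(G_n)r_0-D_n+o_P(1)$, where $D_n$ is $\mathcal A_n$-measurable. Regard $D_n$ as a point of the compact space $\mathbb R^m\cup\{\infty\}$. Pass to a subsequence that realizes the upper limit and along which $(G_n,r_0,D_n)$ converges in law, say to $(G,r,D)$.

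Multiplying (3.4) by a bounded continuous function of $(r_0,D_n)$ and taking expectations shows that $G$ is independent of $(r,D)$. The portmanteau theorem bounds the upper limit by $\mathbb P(|L_t(G)r-D|\le\rho)$.

Given $(r,D)$, the vector $L_t(G)r$ is a centered Gaussian. Anderson's inequality [An] states that $\mathbb P(|Z-d|\le\rho)\le\mathbb P(|Z|\le\rho)$ for every centered Gaussian vector $Z$ and every fixed $d$. This gives (3.3). ∎

*Proof of Theorem 2.* Let $v(\omega)\in\mathbb R^{k+m+mN}$ list the numbers $\sigma(wx_i+b)$, the numbers $\sigma(wz_i+b)$, and the entries of $\beta(\omega)$. Let $\mathcal A_n$ be generated by $S=\sum_ja_jv(\omega_j)$ and the $c_j$. Then $f_0(x)$, $f_0(z)$ and $H_n$ are $\mathcal A_n$-measurable. Theorem 1 with $\varphi=\langle U,\psi\rangle$ gives (3.4), so Lemma 1 applies.

If $\nu=0$, the right hand side of (3.2) converges in law to $Z_t$. Conditionally on $r$, the variable $|Z_t|$ is the norm of a centered Gaussian vector, so it has no atom at $\rho$. This proves the last assertion. ∎

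**Remark 2** (The error is not zero). Suppose that $r$ has nonsingular covariance and that $\mathbb P(\sigma'(wX_1+b)\neq0)>0$. Then $\mathrm{Var}\,G_{11}\ge\mathrm{Var}(a^2-\nu a)\,\mathbb E\beta_{11}^2>0$. For finite $t>0$,

$$
L_t(G)_X=-\int_0^te^{-(t-s)K_X}G_X\,e^{-sK_X}\,ds .
$$

In an eigenbasis of $K_X$ this multiplies each entry of $G_X$ by a nonzero number. Hence $Z_t\ne0$ almost surely, and no predictor in Theorem 2 has error $o_P(n^{-1/2})$, whatever the value of $\nu$. For $t=\infty$, see Remark 3.

## 4. Closing the dynamics of tanh networks

In this section we assume (H2) together with:

- **(H4)** $\sigma=\tanh$, and $w,b,c$ are independent with bounded densities.

The functions $\omega\mapsto\tanh(wz_i+b)$ are linearly independent, as one sees by setting $w=1$ and comparing poles in $b$. By analyticity they remain independent on every set of positive measure. Thus (H1), (H3) and the assumptions of Remark 2 all hold.

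**Remark 3.** If $m>N$, then also $Z_\infty\neq0$ almost surely. Indeed, $L_\infty(G)=-(G-KK_X^{-1}G_X)K_X^{-1}$ has last row $-g^{\top}GK_X^{-1}$ for a fixed vector $g$ with $g_m=1$. If this Gaussian row vanished identically, then $g^\top\beta$ would be zero and $g^\top\alpha$ constant. But $\tanh(X_1+b)\sum_ig_i\tanh(z_i+b)$ has a pole at $b=-z_m+i\pi/2$, so it is not constant.

### 4.1. The number of points

The function, the NTK and their evolution depend only on

$$
\vartheta=\big((a_j,w_j,b_j)_{j\le n},\ \bar c\big)\in\mathbb R^{3n+1},\qquad \bar c=n^{-1/2}\textstyle\sum_jc_j .
$$

They are invariant under permutations of the neurons and under the sign changes $(a_j,w_j,b_j)\mapsto-(a_j,w_j,b_j)$. We call compositions of these maps *symmetries*.

Put $\tau_j=-b_j/w_j$. The poles of $a_j\tanh(w_jx+b_j)$ are the points of $\tau_j+i\pi(\mathbb Z+\frac12)/|w_j|$, and each has residue $a_j/w_j$. Call $\vartheta$ *regular* if all $a_jw_j\ne0$ and the $\tau_j$ are distinct.

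**Lemma 2.** *Let $\vartheta$ be regular.*

*(a) If $f_{\vartheta'}=f_\vartheta$ on $I$, then $\vartheta'$ is the image of $\vartheta$ under a symmetry.*

*(b) The $3n+1$ partial derivatives of $f_\vartheta$ with respect to $\vartheta$ are linearly independent functions on $I$.*

*Proof.* Identities on $I$ extend meromorphically to $\mathbb C$.

For (a), the poles of $f_\vartheta$ occupy $n$ distinct vertical lines, so exactly one neuron of $\vartheta'$ has poles on each line. The line, the height of its lowest pole and the residue determine that neuron up to sign. The constant $\bar c$ is then determined too.

For (b), in a vanishing linear combination the $j$-th neuron contributes $A\tanh(w_jx+b_j)+(Bx+C)\tanh'(w_jx+b_j)$. No other term has poles on $\operatorname{Re}x=\tau_j$. The infinitely many double poles force $B=C=0$, and then $A=0$. The coefficient of the constant function must vanish as well. ∎

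**Theorem 3.** *Let $n>N$ and $k\ge N$, and let $x_l=X_l$ for $l\le N$. For Lebesgue almost every $(x_{N+1},\dots,x_k)\in I^{k-N}$, the outputs $y(t)=f_t(x)$ have the following properties.*

*(i) If $k\ge3n+2$, then $K_n$ and $f_t(z)$, for each finite $t$, are almost surely Borel functions of $y(0)$. Moreover, there is a Borel vector field $V$ on $\mathbb R^k$ such that, for each $t\ge0$, almost surely $\dot y(t)=V(y(t))$.*

*(ii) If $k\le3n$, then $\mathbb P\big(\dot y(0)=V(y(0))\big)=0$ for every Borel $V$. Also, for all $t>0$ outside a discrete set, $\mathbb P\big(y(t)=\Psi(y(0))\big)=0$ for every Borel $\Psi$.*

*Proof.* We use the following standard fact. An analytic map between Euclidean spaces that is a submersion at one point is a submersion almost everywhere, so preimages of null sets are null. This applies to $\vartheta\mapsto f_\vartheta(X)$, since $\omega_1,\dots,\omega_N$ can be chosen to make the matrix $(\tanh(w_jX_l+b_j))_{j,l\le N}$ invertible.

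(i) By Sard's theorem, almost every $\vartheta$ is regular and has $f_\vartheta(X)$ as a regular value. For such $\vartheta$, the set

$$
\mathcal M=\{\vartheta':f_{\vartheta'}(X)=f_\vartheta(X),\ f_{\vartheta'}\ne f_\vartheta\}
$$

is a manifold of dimension $3n+1-N<k-N$.

Consider the tuples $(\vartheta',x_{N+1},\dots,x_k)$ with $\vartheta'\in\mathcal M$ and $f_{\vartheta'}(x)=f_\vartheta(x)$. Each $x_i$ is a zero of finite order of $f_{\vartheta'}-f_\vartheta$, hence a simple zero of this function or of one of its derivatives. By the implicit function theorem, these tuples are covered by countably many graphs of smooth maps from open subsets of $\mathcal M$ to $\mathbb R^{k-N}$. The images of these maps are null.

The set of pairs $(\vartheta,x)$ for which some $f_{\vartheta'}\neq f_\vartheta$ agrees with $f_\vartheta$ at $x$ is $\sigma$-compact, so Fubini's theorem applies. Together with Lemma 2(a), it shows that for almost every $x$ there is a set of $\vartheta$ of full Lebesgue measure on which $f_\vartheta(x)$ determines $\vartheta$ up to symmetry.

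Exhaust this set, up to a null set, by compact sets. On each of them, a continuous invariant function of $\vartheta$ factors continuously through $f_\vartheta(x)$. On their union it therefore factors through a Borel map. We apply this to $K_n$, $f_t(z)$ and $\dot y(0)$. The time $t$ map of the gradient flow is a local diffeomorphism, so $\vartheta(t)$ has a density and the same $V$ works at time $t$.

(ii) We have $\dot y_1(0)=-\sum_l(K_n)_{1l}\,r_l(0)$. Choose $\omega_1,\dots,\omega_N$ as above and $\omega_{N+1}=\omega_1$. Then choose output weights with $r_0=(1,0,\dots,0)$ and $a_1\ne a_{N+1}$. The direction $\partial_{a_1}-\partial_{a_{N+1}}$ leaves $f_\vartheta$ unchanged, while the derivative of $\dot y_1(0)$ along it is

$$
-\tfrac2n(a_1-a_{N+1})\,\beta_{11}(\omega_1)\ne0 .
$$

So the differentials of $\dot y_1(0),y_1(0),\dots,y_N(0)$ are independent at this point, and hence at a nearby regular point $\vartheta_*$.

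By Lemma 2(b), the differentials of $f_\vartheta(x')$, for $x'\in I$, span the cotangent space at $\vartheta_*$. Since $k+1\le3n+1$, we can choose $x_{N+1},\dots,x_k$ so that $\vartheta\mapsto(\dot y_1(0),y(0))$ is a submersion at $\vartheta_*$. By analyticity, almost every choice works. The vector $(\dot y_1(0),y(0))$ then has a density on $\mathbb R^{k+1}$, and the graph of a Borel function is null.

Finally, $(y_1(t)-y_1(0))/t$ is analytic in $(t,\vartheta)$ and equals $\dot y_1(0)$ at $t=0$. If we use it in place of $\dot y_1(0)$, the map is still a submersion at $\vartheta_*$ for all $t$ outside a discrete set. The same argument concludes. ∎

**Remark 4.** The logistic sigmoid generates the same functions as $\tanh$, but its NTK cannot be recovered from any number of values. The map $(a,\omega,c)\mapsto(-a,-\omega,c+a)$ preserves the function, Lebesgue measure and $a^2\beta$. However, it adds $1-\sigma(wx+b)-\sigma(wx'+b)$ to $\alpha_{xx'}$. So if the initialization has an everywhere positive density, the NTK is not almost surely a function of $f_0$.

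### 4.2. The number of digits

Theorem 3 shows that the pushforward discussed in [CCMO] does exist almost everywhere for $\tanh$. We now ask how accurately the function must be known in order to use it. Let $\mathcal W$ be a standard Brownian motion on $I$, started at the left endpoint and independent of the network. For $0<\delta_n\le1$, put

$$
\tilde f=f_0+\delta_n\mathcal W .
$$

**Theorem 4.** *Fix $t\in(0,\infty]$.*

*(i) If $\log(1/\delta_n)=o(n)$, then (3.3) holds for $\hat y_n=\Psi_n(\tilde f)$, for all $\rho>0$ and all Borel maps $\Psi_n:C(I)\to\mathbb R^m$.*

*(ii) If $\log(1/\delta_n)/n\to\infty$, there are Borel maps $\Psi_n$ such that $f_t(z)-\Psi_n(\tilde f)=o_P(n^{-1/2})$.*

Part (ii) is proved in Appendix C.

*Proof of (i).* Choose integers $d_n=o(n)$ and numbers $R_n\to\infty$ such that $d_n/(R_n\log(n/\delta_n))\to\infty$.

If $|w|\le R_n$, the derivative of $x\mapsto\tanh(wx+b)$ is holomorphic and bounded by $2R_n$ on the strip $|\operatorname{Im}x|\le\pi/(4R_n)$. Recall Bernstein's estimate [Tr, Theorem 8.2]: a function holomorphic and bounded by $B$ in the Bernstein ellipse of parameter $q>1$ differs on $I$ from its Chebyshev truncation of degree $d$ by at most $2Bq^{-d}/(q-1)$. Here we may take $q=1+1/(CR_n)$. For large $n$, the error at degree $d_n$ is then at most $\delta_n/n$.

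Let $P_\omega$ be the primitive of this truncation that agrees with $\tanh(wx+b)$ at the left endpoint of $I$. Put $J=\{j:|w_j|\le R_n\}$. Let $\bar f$ be obtained from $f_0$ by replacing $\tanh(w_jx+b_j)$ with $P_{\omega_j}(x)$ for all $j\in J$. Then

$$
\sup_I|(f_0-\bar f)'|\le n^{-3/2}\delta_n\sum_j|a_j|=o_P(\delta_n).
$$

By the Cameron–Martin formula, shifting $\delta_n\mathcal W$ by a function $g$ that vanishes at the left endpoint changes its law by at most $\|g'\|_{L^2}/\delta_n$ in total variation. Hence the laws of $(\theta(0),\tilde f)$ and $(\theta(0),\bar f+\delta_n\mathcal W)$ are at total variation distance $o(1)$. It suffices to treat predictors based on $\bar f+\delta_n\mathcal W$.

Let $v(\omega)$ list the coefficients of $P_\omega$, the values $\tanh(wz_i+b)$ and the entries of $\beta(\omega)$. Its dimension is $o(n)$. Let $\mathcal A_n$ be generated by $\mathcal W$, all the $c_j$, the set $J$, the neurons outside $J$, and $S=\sum_{j\in J}a_jv(\omega_j)$. Then $\bar f+\delta_n\mathcal W$, $f_0(z)$ and $H_n$ are $\mathcal A_n$-measurable.

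It remains to check (3.4). Let $\mu_n=\mathbb E[\psi\mid|w|\le R_n]$. The variable $\psi-(\psi-\mu_n)\mathbf 1_{|w|\le R_n}$ is centered and tends to zero in $L^2$. Since also $|J|/n\to1$ in probability,

$$
G_n=|J|^{-1/2}\sum_{j\in J}\big(\psi(\theta_j)-\mu_n\big)+o_P(1).
$$

Given all the generators of $\mathcal A_n$ other than $S$, the pairs $(a_j,\omega_j)_{j\in J}$ are i.i.d., with $\omega$ conditioned on $|w|\le R_n$. Apply Theorem 1 to them with $\varphi=\langle U,\psi-\mu_n\rangle$. Its constant is uniform in $n$, and the variance of $\varphi$ converges to that of $\langle U,G\rangle$. This gives (3.4), and Lemma 1 completes the proof. ∎

**Corollary 2.** *If $\Psi_n:C(I)\to\mathbb R^m$ have Lipschitz constants at most $e^{o(n)}$, then (3.3) holds for $\hat y_n=\Psi_n(f_0)$.*

*Proof.* Take $\delta_n=n^{-1}(1+\operatorname{Lip}\Psi_n)^{-1}$, so that $\Psi_n(\tilde f)-\Psi_n(f_0)=O_P(n^{-1})$. Apply Theorem 4(i), and recall that $\mathbb P(|Z_t|\le\rho)$ is continuous in $\rho>0$. ∎

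So, when $\nu=0$, the exact evolution law exists but no law with a subexponential Lipschitz constant improves on the infinite width flow.

## Appendix A. Proof of Theorem 1

We may assume $k\le n$, since otherwise (2.2) is trivial. We prove that for every complex valued $g\in C_c^\infty(\mathbb R^k)$ with $\|g(S)\|_{L^2}\le1$,

$$
\big|\mathbb E\big[g(S)\,(T-ius^2)\,e^{iuT}\big]\big|\le C(1+u^2)\,\varepsilon .
\tag{A.1}
$$

Smooth compactly supported functions are dense in $L^2$ of the law of $S$. So the case $u=0$ gives the first bound in (2.2). The second follows by integrating

$$
\frac{d}{du}\Big(e^{u^2s^2/2}\,\mathbb E[g(S)e^{iuT}]\Big)=i\,e^{u^2s^2/2}\,\mathbb E\big[g(S)(T-ius^2)e^{iuT}\big].
$$

The idea is that a typical summand of $S$ can be imitated by small changes in the weights of the other summands. The Euclidean size of these changes is about $\sqrt{k/n}$.

**Step 1: reduction to half of the sum.** Write $\varphi_j=\varphi(a_j,\omega_j)$ and $e_j=e^{-iu\varphi_j/\sqrt n}$. By Taylor's formula, $n^{-1/2}\sum_j\varphi_j(1-e_j)$ differs from $\frac{iu}n\sum_j\varphi_j^2$ by at most $u^2n^{-3/2}\sum_j|\varphi_j|^3$. Therefore

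$$
\Big\|\,T-ius^2-n^{-1/2}\sum_j\varphi_je_j\Big\|_{L^2}\le C(1+u^2)\,n^{-1/2}.
$$

Split $\{1,\dots,n\}$ into sets $J$ and $J'$, each of size at least $\lfloor n/2\rfloor$. Their roles can be exchanged, so it suffices to bound

$$
n^{-1/2}\sum_{j\in J}\mathbb E\big[g(S)\,e^{iuT}e_j\,\varphi_j\big].
\tag{A.2}
$$

**Step 2: a smooth component in the other half.** The density $\gamma$ is centered and log-concave, so it is bounded below near the origin. Hence $\gamma=q\gamma_0+(1-q)\gamma_1$ for some $q\in(0,1)$ and densities $\gamma_0,\gamma_1$, where $\gamma_0$ is the square of a smooth compactly supported function. In particular $\int(\gamma_0')^2/\gamma_0<\infty$.

Generate the $a_l$, $l\in J'$, from this mixture by independent coin tosses. Let $J_0\subset J'$ be the set of indices drawn from $\gamma_0$. Write $\mathbb E'$ and $\mathbb P'$ for expectation and probability conditional on $J_0$, $(\omega_l)_{l\in J'}$ and $(a_l)_{l\in J'\setminus J_0}$. Under $\mathbb P'$, the pairs indexed by $J$ keep their law, the $(a_l)_{l\in J_0}$ have density $\gamma_0$, and all of these are independent. Below, $(a,\omega)$ stands for any one of the pairs indexed by $J$.

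**Step 3: the cost of imitating a summand.** Let $\xi(\omega)\in\mathbb R^{J_0}$ be the solution of least norm of

$$
v(\omega)=\sum_{l\in J_0}\xi_l(\omega)\,v(\omega_l),
$$

and let $\ell(\omega)=|\xi(\omega)|^2$. If there is no solution, set $\ell=\infty$ and $\xi=0$.

Consider the matrix with columns $v(\omega)$, indexed by $0$, and $v(\omega_l)$, $l\in J_0$. Let $\Pi$ be the orthogonal projection onto its row space. Then $1-\Pi_{00}$ is the maximum of $y_0^2$ over the vectors $y$ in its kernel with $|y|\le1$, and this maximum equals $1/(1+\ell)$. Thus $\min(\ell,1)\le2\Pi_{00}$.

Given $J_0$, the columns are exchangeable and $\operatorname{tr}\Pi\le k$. Since $|J_0|$ is binomial,

$$
\mathbb E\min(\ell,1)\le2\,\mathbb E\frac{k}{|J_0|+1}\le\frac{2k}{q(|J'|+1)}\le\frac{4k}{qn}.
$$

Put $D=1+|A(\omega)|$. Using Cauchy–Schwarz when $A$ is not bounded by $\Lambda$, we obtain in both cases

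$$
\mathbb E\big[D^2\min(\ell,1)\big]\le C\varepsilon^2.
\tag{A.3}
$$

**Step 4: discarding the expensive summands.** If $\mathbb P'(\ell>1)\le\frac12$, set

$$
\mu=\mathbb E'[\varphi\mid\ell\le1],\qquad \varphi^\flat=(\varphi-\mu)\mathbf 1_{\ell\le1}.
$$

Otherwise set $\mu=0$ and $\varphi^\flat=0$. Let $\varphi^\sharp=\varphi-\varphi^\flat$. Both parts are centered under $\mathbb P'$.

Since $\varphi$ is centered, $|\mu|\le2\,\mathbb E'[|\varphi|\mathbf 1_{\ell>1}]\le2s$. In both cases it follows that

$$
\mathbb E'|\varphi^\sharp|^2\le5\,\mathbb E'[\varphi^2\mathbf 1_{\ell>1}]+2s^2\,\mathbb P'(\ell>1).
$$

By (A.3), $\mathbb E|\varphi^\sharp|^2\le C\varepsilon^2$.

If $F(a,\omega)$ is vector valued and centered under $\mathbb P'$, then

$$
|\mathbb E'[F_je_j]|=|\mathbb E'[F_j(e_j-1)]|\le|u|\,s\,n^{-1/2}\,(\mathbb E'|F|^2)^{1/2}.
$$

By independence,

$$
\mathbb E'\Big|n^{-1/2}\sum_{j\in J}F_je_j\Big|^2\le(1+u^2s^2)\,\mathbb E'|F|^2.
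\tag{A.4}
$$

Taking $F=\varphi^\sharp$ shows that this part contributes at most $C(1+|u|)\varepsilon$ to (A.2).

**Step 5: switching a summand off.** For $a\neq0$ in the interior of the support of $\gamma$, define

$$
h(a,\omega)=\frac1{\gamma(a)}\int_a^{\operatorname{sgn}(a)\infty}\varphi^\flat(a',\omega)\,\gamma(a')\,da'.
$$

For every $C^1$ function $F$ with bounded derivative, Fubini's theorem on each half line gives

$$
\int\varphi^\flat(a,\omega)\big(F(a)-F(0)\big)\gamma(a)\,da=\int h(a,\omega)F'(a)\,\gamma(a)\,da.
\tag{A.5}
$$

By the definition of $\nu$, the choice $F(a)=a$ gives $\mathbb E'[h\mid\omega]=0$. By log-concavity, $\gamma(a+a')/\gamma(a)\le\gamma(a')/\gamma(0)$ when $a$ and $a'$ have the same sign. Hence

$$
|h|\le CD\,(1+a^2)\,\mathbf 1_{\ell\le1}.
\tag{A.6}
$$

Fix $j\in J$. Neither $e^{iuT}e_j$ nor $S-a_jv(\omega_j)$ depends on the $j$-th pair, and $\varphi^\flat_j$ is centered. So we may subtract $g(S-a_jv(\omega_j))$ from $g(S)$ and apply (A.5):

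$$
\mathbb E'\big[g(S)e^{iuT}e_j\varphi^\flat_j\big]=\mathbb E'\big[e^{iuT}e_jh_j\,v(\omega_j)\cdot\nabla g(S)\big]=\mathbb E'\Big[e^{iuT}e_jh_j\sum_{l\in J_0}\xi_l(\omega_j)\,\partial_{a_l}\big(g(S)\big)\Big].
$$

All these integrals exist, because under $\mathbb P'$ the function $v$ is bounded on $\{\ell\le1\}$.

**Step 6: integration by parts in the other half.** Put

$$
U=n^{-1/2}\sum_{j\in J}h_j\,e_j\,\xi(\omega_j)\in\mathbb C^{J_0}.
$$

The vector $h\xi$ is centered under $\mathbb P'$. So (A.4), (A.6) and (A.3) give $\mathbb E|U|^2\le C(1+u^2)\varepsilon^2$.

Since $U$ does not depend on $(a_l)_{l\in J_0}$, we can integrate by parts in these variables. The contribution of $\varphi^\flat$ to (A.2) becomes

$$
-\,\mathbb E\Big[g(S)\,e^{iuT}\sum_{l\in J_0}U_l\Big(\frac{\gamma_0'}{\gamma_0}(a_l)+iu\,\partial_{a_l}T\Big)\Big].
$$

Under $\mathbb P'$, the variables $(\gamma_0'/\gamma_0)(a_l)$ are i.i.d., centered, square integrable and independent of $U$. The vector with entries $\partial_{a_l}T=n^{-1/2}(2a_l-\nu)B(\omega_l)$, $l\in J_0$, has norm at most $C$, because $\gamma_0$ has compact support.

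The sum over $l$ therefore has $L^2$ norm at most $C(1+|u|)\|U\|_{L^2}\le C(1+u^2)\varepsilon$. Cauchy–Schwarz completes the proof of (A.1). ∎

## Appendix B. Evolution of the outputs (Proof of Proposition 1)

We use a continuity argument, as in [CCMO], and keep the leading term in the variation of the kernel. The loss is nonnegative and of class $C^2$, so its gradient flow exists for all $t\ge0$.

Write $\sigma_l=\sigma(wX_l+b)$ and $p_l=a\sigma_l+c$. Let $\Delta(t)=\frac1n\sum_j\kappa(\theta_j(t))-K_n$. Then

$$
\dot\theta_j=-n^{-1/2}\sum_lr_l\,\nabla p_l(\theta_j),\qquad \dot\Delta=-n^{-1/2}\sum_lr_l\,\frac1n\sum_j\eta_l(\theta_j),
$$

where

$$
\eta_l=2a\,\sigma_l\,\beta+a\,\nabla_\omega\sigma_l\cdot\nabla_\omega\alpha+a^3\,\nabla_\omega\sigma_l\cdot\nabla_\omega\beta .
$$

By (H1), $|\nabla p_l(\theta_j)|\le C(1+|\theta_j|)$, and $\eta_l$ is $C^1$ with polynomially bounded derivative. Its mean $\bar\eta_l$ vanishes if $\nu=0$.

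Let $d(t)=n^{-1/2}\int_0^t|r(s)|\,ds$. As long as $d(t)\le1$, Grönwall's inequality gives

$$
|\theta_j(t)-\theta_j(0)|\le C\,d(t)\,(1+|\theta_j(0)|).
$$

The empirical mean of $\eta_l$ at time $t$ therefore differs from $\bar\eta_l$ by at most $\Lambda_n(n^{-1/2}+d(t))$. Here $\Lambda_n=O_P(1)$ depends only on the initialization. Consequently

$$
\Big|\Delta(t)+n^{-1/2}\sum_l\bar\eta_l\int_0^tr_l(s)\,ds\Big|\le C\Lambda_n\big(n^{-1/2}+d(t)\big)\,d(t).
\tag{B.1}
$$

Consider the interval of times on which $d(t)\le n^{-1/4}$. With probability tending to one, (B.1) and (H3) imply that $(K_n+\Delta(t))_X$ has smallest eigenvalue at least $\lambda/2$ throughout this interval. There we have

$$
|r(t)|\le|r_0|\,e^{-\lambda t/2},\qquad d(t)\le\frac{2|r_0|}{\lambda\sqrt n}.
$$

With probability tending to one, the last bound is smaller than $\frac12n^{-1/4}$. The interval is then all of $[0,\infty)$, and $\theta(t)$ converges.

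The remaining estimates hold on this event, uniformly in time. We have $\Delta=O_P(n^{-1/2})$, so Duhamel's formula gives

$$
r(s)=e^{-sK_X}r_0+O_P(n^{-1/2})\,e^{-\lambda s/2}.
$$

Inserting this in (B.1), we find

$$
\Delta(s)r(s)=-n^{-1/2}Q_s(r_0)+O_P(n^{-1})\,e^{-\lambda s/2},\qquad Q_s(r_0)=\sum_l\Big(\int_0^se^{-s'K_X}r_0\,ds'\Big)_l\,\bar\eta_l\,e^{-sK_X}r_0 .
$$

Let $\Gamma_t[M]$ be the linear part of the affine map $\Phi_t[M]$. For $M$ near $K$, it is bounded and Lipschitz in $M$, uniformly in $t\in[0,\infty]$. Since $\partial_tf_t(z)=-K_nr-\Delta r$,

$$
f_t(z)=\Phi_t[K_n](f_0(z))-\int_0^t\Gamma_{t-s}[K_n]\,\Delta(s)r(s)\,ds .
$$

This proves (3.1) with $\mathcal B_t(r_0)=\int_0^t\Gamma_{t-s}[K]\,Q_s(r_0)\,ds$. The case $t=\infty$ follows by dominated convergence. ∎

## Appendix C. Reading the NTK from the poles (Proof of Theorem 4(ii))

### C.1. A stability estimate

Let $\mathcal E_n$ be the set of $\vartheta\in\mathbb R^{3n+1}$ with the following properties.

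- **(E1)** $|\bar c|+\sum_j\big(|w_j|+|b_j|+\big|\log|w_j|\big|\big)\le C_0n$.
- **(E2)** $n^{-2}\le|a_j|,|w_j|\le n$ for all $j$, and $|\tau_i-\tau_j|\ge n^{-3}$ for $i\ne j$.
- **(E3)** Every interval of length $h$ contains at most $C_0nh+n^{2/3}$ of the $\tau_j$.

For $C_0$ large, $\mathbb P(\mathcal E_n)\to1$. Indeed, $a$, $w$ and $\tau=-b/w$ have bounded densities. So (E1) follows from the law of large numbers and (E2) from union bounds. Property (E3) holds because an empirical distribution function converges uniformly at rate $O_P(n^{-1/2})$.

Let $\zeta_j=\tau_j+i\pi/(2|w_j|)$ be the lowest pole of the $j$-th neuron in the upper half plane, and let $s_j=a_j/w_j$ be its residue. For $R\ge2$, put

$$
\Omega_R=\{\zeta:|\zeta|\le R,\ \operatorname{Im}\zeta\ge1/R\}.
$$

Fix a Lipschitz function $\chi_R:\mathbb C\to[0,1]$ that is supported in $\Omega_R$ and equals one on $\Omega_{R/2}$. Define

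$$
T_R(\vartheta)=\sum_j\chi_R(\zeta_j)\,\kappa(\theta_j).
$$

**Proposition 2.** *For each $R\ge 2$ there is $A>0$ such that the following holds for all large $n$. If $\vartheta,\vartheta'\in\mathcal E_n$ and $\sup_I|f_\vartheta-f_{\vartheta'}|\le e^{-An}$, then $|T_R(\vartheta)-T_R(\vartheta')|\le1$.*

*Proof.* Primes refer to $\vartheta'$. Constants $C$ may depend on $R$, but not on $A$ or $n$.

**Step 1: analytic continuation.** Put $F=f_\vartheta-f_{\vartheta'}$ and

$$
Q(x)=\prod_j\cosh(w_jx+b_j)\cosh(w_j'x+b_j').
$$

The function $QF$ is entire. Let $\mathcal D$ be an open disc containing $I$ and $\{|x|\le R+2\}$. Since $|\sinh u|,|\cosh u|\le e^{|u|}$, properties (E1) and (E2) give $|Q|,|QF|\le e^{Cn}$ on $\mathcal D$. On $I$ we have $|QF|\le e^{Cn-An}$.

The harmonic measure of $I$ in $\mathcal D\setminus I$ is at least some $\mu>0$ on $\{|x|\le R+2\}$. The maximum principle for $\log|QF|$ therefore gives $|QF|\le e^{Cn-\mu An}$ on this set.

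Call $x$ *admissible* if $|x|\le R+2$ and $\operatorname{Re}x$ is at distance at least $n^{-50}$ from every $\tau_j$ and every $\tau_j'$. For such $x$, property (E3) yields

$$
\sum_j\log^+\frac1{|\operatorname{Re}x-\tau_j|}=\int_{n^{-50}}^1\#\{j:|\operatorname{Re}x-\tau_j|\le h\}\,\frac{dh}h\le2C_0n+50\,n^{2/3}\log n .
$$

The same bound holds for $\vartheta'$. Since $|\cosh(w_jx+b_j)|\ge|w_j|\,|\operatorname{Re}x-\tau_j|$, it follows from (E1) that $|Q(x)|\ge e^{-Cn}$. Taking $A$ large, we obtain

$$
|F(x)|\le1\quad\text{at every admissible point } x.
\tag{C.1}
$$

**Step 2: matching poles and residues.** If $u_0$ is the pole of $\tanh$ nearest to $u$, then $|\tanh u-(u-u_0)^{-1}|\le C$. Given $x$, select the neuron $j$ with $\tau_j$ nearest to $\operatorname{Re}x$, and then its pole $\zeta$ nearest to $x$. By (E2), every other neuron contributes $O(n^6)$ to $\sqrt nf_\vartheta(x)$. Hence

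$$
\sqrt n\,f_\vartheta(x)=\frac{s_j}{x-\zeta}+O(n^7),\qquad n^{-3}\le|s_j|\le n^3 .
\tag{C.2}
$$

Now let $\zeta$ be any pole of neuron $j$ with $|\zeta|\le R+1$, and let $h\in\{n^{-50},n^{-20}\}$. By the separation in (E2), one of the two points $x=\zeta\pm h$ is admissible. Let $j'$ and $\zeta'$ be the neuron and pole of $\vartheta'$ selected by this point. From (C.1) and (C.2),

$$
\Big|\frac{s_j}{x-\zeta}-\frac{s'_{j'}}{x-\zeta'}\Big|\le Cn^7 .
$$

For $h=n^{-50}$ the first fraction has modulus at least $n^{47}$, which forces $|x-\zeta'|\le2n^{-44}$. The point obtained with $h=n^{-20}$ then selects the same $j'$ and $\zeta'$, and satisfies $(x-\zeta)/(x-\zeta')=1+O(n^{-24})$. Multiplying the inequality at this second point by $h$, we conclude that

$$
|\zeta-\zeta'|\le3n^{-44},\qquad|s_j-s'_{j'}|\le Cn^{-13}.
\tag{C.3}
$$

The same statement holds with $\vartheta$ and $\vartheta'$ exchanged.

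**Step 3: lowest poles match lowest poles.** Suppose that $\zeta=\zeta_j\in\Omega_R$. Then $\zeta'$ lies in the upper half plane, and $|\zeta'_{j'}|\le|\zeta'|\le R+1$. So $\zeta'_{j'}$ is within $3n^{-44}$ of a pole of $f_\vartheta$.

By (E2), that pole belongs to neuron $j$ and lies in the upper half plane. Therefore

$$
\operatorname{Im}\zeta'_{j'}\ge\operatorname{Im}\zeta_j-3n^{-44}\ge\operatorname{Im}\zeta'-6n^{-44}.
$$

Distinct poles of one neuron are at least $\pi/n$ apart, so $\zeta'=\zeta'_{j'}$.

Thus (C.3), applied to lowest poles, defines a partial matching between the neurons of $\vartheta$ and those of $\vartheta'$. It covers every neuron, on either side, whose lowest pole lies in $\Omega_R$.

By the sign symmetry, $\chi_R(\zeta_j)\kappa(\theta_j)=\alpha_R(\zeta_j)+s_j^2\,\beta_R(\zeta_j)$ for fixed bounded Lipschitz functions $\alpha_R$ and $\beta_R$. Each matched pair therefore contributes $O(n^{-10})$ to $T_R(\vartheta)-T_R(\vartheta')$, and unmatched neurons contribute nothing. ∎

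### C.2. The predictor

Fix $R$, take $A$ from Proposition 2, and enumerate a countable dense subset of $\mathcal E_n$. Let $\hat\vartheta$ be its first element satisfying $\sup_I|f_{\hat\vartheta}-\tilde f|<\frac12e^{-An}$, with a default value if there is none. This is a Borel function of $\tilde f$. Set

$$
\hat K=\frac1nT_R(\hat\vartheta)+\mathbb E\big[(1-\chi_R(\zeta_1))\,\kappa(\theta_1)\big].
$$

With probability tending to one, the true parameter $\vartheta$ lies in $\mathcal E_n$ and $\sup_I|\tilde f-f_0|<\frac12e^{-An}$. On this event the search succeeds, and Proposition 2 applies to $\vartheta$ and $\hat\vartheta$. So, up to an error $n^{-1/2}$, the quantity $\sqrt n\,(K_n-\hat K)$ equals

$$
\frac1{\sqrt n}\sum_j\Big((1-\chi_R(\zeta_j))\,\kappa(\theta_j)-\mathbb E\big[(1-\chi_R(\zeta_1))\,\kappa(\theta_1)\big]\Big).
$$

The second moment of this sum tends to zero as $R\to\infty$, uniformly in $n$. Letting $R=R_n\to\infty$ slowly enough, we obtain $\hat K-K_n=o_P(n^{-1/2})$.

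Finally, put

$$
\Psi_n(\tilde f)=\Phi_t[\hat K]\big(\tilde f(z)\big)+n^{-1/2}\,\mathcal B_t\big(\tilde f(X)-Y\big)
$$

when $\hat K$ lies in a fixed small neighborhood of $K$, and $\Psi_n(\tilde f)=0$ otherwise. By (3.1), its error is $o_P(n^{-1/2})$. ∎
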